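# DICTIONARY SIZE BARRIERS: EXACT HIGH-DIMENSIONAL LIMITS FOR ADAPTING A GAUSSIAN ALONG AN UNKNOWN DIRECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A residual density can be adapted by reweighting candidates that were fixed in advance. Anonymous (2026) show that candidates built along one direction share a symmetry and miss changes along another. Adding directions removes the shared symmetry. We ask how much any larger dictionary can achieve.

We consider a Gaussian reference on $\mathbb R^d$ that changes along one unknown direction. The change is any fixed conditional law of finite relative entropy, and $d\to\infty$. We determine the exact limiting minimax KL error of the convex hull of $M\le e^{O(d)}$ arbitrary candidates. Along the unknown direction, the best hull reaches precisely the Gaussian location mixtures with variance $M^{-2/d}$ and centers of size at most $(\log M)/\sqrt d$. Polynomially many candidates gain nothing over the reference. A mean shift of length $m$ takes $e^{(m+o(1))\sqrt d}$ candidates. Contracting the standard deviation to $s<1$ takes $s^{-d+o(d)}$.

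We also determine the limit for the best single candidate, which gains nothing at subexponential size. For changes of finite $\chi^2$ divergence, and a fixed prior mass on the reference, likelihood updating gains nothing there either. This holds at every label budget, even when the error of the hull tends to zero.

## 1 INTRODUCTION

Reweighting is an inexpensive way to adapt a predictive density. The candidates are built before deployment, and the labels only decide how to mix them. Anonymous (2026) use this design for the residual of a neural operator, conditional on a task coordinate. Their candidates are symmetric about a source direction. An off-axis change therefore has a positive KL cost under every choice of weights. They relax this restriction by adding directions, and they control estimation with a progressive-mixture bound.

These two bounds leave the value of expansion open. Once the directions span the space, the common symmetry is trivial and the lower bound is zero. The upper bound is small only if some single candidate is close to the target. Neither bound says how many candidates an unknown direction requires, or whether a better design would require fewer.

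We answer both questions in high dimension. The obstruction does not need symmetry. A dictionary of $M$ arbitrary densities leaves Gaussian noise of variance $M^{-2/d}$ along a typical direction, and it can move that noise by at most $(\log M)/\sqrt d$. A random dictionary built from isotropic Gaussians shows that these are the only restrictions.

The two scales separate representation from likelihood updating. Between sizes $e^{\sqrt d}$ and $e^{o(d)}$, a hull can approximate every mean shift although none of its candidates improves on the reference. The useful mixtures average many individually poor candidates. Likelihood updating removes their weight.

Our contributions are the exact limit for the best mixture (Theorem 1), the exact limit for the best candidate (Theorem 2), and a lower bound for likelihood updating at every budget (Theorem 3). These are limits in $d$ for a Gaussian reference and a fixed one-dimensional change. A separate bound for directional dictionaries holds in every dimension $d\ge5$ (Proposition 1). The appendix contains all proofs.

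## 2 AN OFF-AXIS TARGET AND A FIXED DICTIONARY

Write $\gamma_d$ for the standard Gaussian law on $\mathbb R^d$ and for its density. For a law $H$ on $\mathbb R$ and a unit vector $w$, let $H^w$ be the law whose $w$-coordinate follows $H$ and whose projection on $w^\perp$ is an independent standard Gaussian.

The task coordinate has law $P_Z$. A kernel $z\mapsto Q_z$ of laws on $\mathbb R$ describes the change. Neither depends on $d$. Throughout, we assume

$$A_0=\mathbb E_Z\,\mathrm{KL}(Q_Z\|\gamma_1)<\infty. \tag{1}$$

Under the target $P_w$, the residual $U$ has conditional law $Q_Z^w$. A conditional density $h(u\mid z)$ has risk

$$A_w(h)=\mathbb E_Z\,\mathrm{KL}\big(Q_Z^w\,\|\,h(\cdot\mid Z)\big).$$

The reference $\gamma_d$ has risk $A_0$. The off-axis target of Anonymous (2026, Section 4.4) has this form after dividing $U$ by $\sqrt a$. There $Q_Z=N(bF/\sqrt a,s^2)$, where $F\sim N(0,1)$ is the standardized task.

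A dictionary $\mathcal H$ is a finite set of conditional Lebesgue densities. Its designer knows $P_Z$ and $(Q_z)$ but not $w$. No shape, symmetry or tail condition is imposed. Define

$$B_d^{\rm mix}(M)=\inf_{|\mathcal H|\le M}\ \sup_w\ \inf_{h\in\operatorname{conv}\mathcal H}A_w(h),\qquad B_d^{\rm one}(M)=\inf_{|\mathcal H|\le M}\ \sup_w\ \min_{h\in\mathcal H}A_w(h).$$

Mixture weights do not depend on $z$. The first quantity limits every reweighting rule, with any number of labels. The second is the best available comparator in the progressive-mixture bound.

We consider sizes $M=M_d$ with

$$\frac{\log M}{\sqrt d}\to\kappa\in[0,\infty],\qquad \frac{\log M}{d}\to R\in[0,\infty),\qquad \sigma=e^{-R}. \tag{2}$$

A positive $R$ forces $\kappa=\infty$. The limiting family and its approximation error are

$$\mathcal G_{\kappa,R}=\big\{\nu*N(0,\sigma^2):\nu\text{ a probability law on }\{m\in\mathbb R:|m|\le\kappa\}\big\},\qquad \Psi_{\kappa,R}(Q)=\inf_{H\in\mathcal G_{\kappa,R}}\mathrm{KL}(Q\|H).$$

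The family is convex and always contains $\gamma_1$.

## 3 A DICTIONARY OF RANDOM GAUSSIANS

### 3.1 Selection and covering

A mean shift $mw$ motivates the construction. Draw standard Gaussian vectors $g_j$ and form the candidates $N\big(mg_j/\Lambda,(1-m^2/\Lambda^2)I\big)$. Given $w$, average those with $w^\top g_j\approx\Lambda$. Each has about the right mean along $w$. Each also has a large displacement in $w^\perp$, which the average must smooth out.

Selection costs about $\Lambda^2/2$ nats of log-size. Smoothing costs about $dm^2/(2\Lambda^2)$. The smallest sum is $|m|\sqrt d$.

### 3.2 Candidates and weights

Let $\kappa>0$ and $\ell=\log M$. Set

$$\Lambda^2=\ell,\ \ \tau=0\quad\text{if }R=0;\qquad\qquad \Lambda^2=\sqrt d,\ \ 1-\tau=e^{-2(\ell-d^{3/4})/d}\quad\text{if }R>0.$$

For $1\le j<M$, draw independent $g_j,g_j'\sim\gamma_d$. With $\tau_m=\tau+m^2/\Lambda^2$, define

$$h_{j,m}=N\big(\sqrt\tau\,g_j'+mg_j/\Lambda,\ (1-\tau_m)I\big),\qquad h_j(\cdot\mid z)=\int h_{j,m}\,\nu_z(dm). \tag{3}$$

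Put $h_{j,m}=\gamma_d$ if $\tau_m\ge1$. The law $\nu_z$ is a finitely supported near-minimizer for $\Psi_{\kappa,R}(Q_z)$, specified in Appendix A.2. The dictionary consists of these candidates and $\gamma_d$. For a direction $w$, we keep a small weight on $\gamma_d$ and divide the rest equally over

$$J_w=\{j:\ |w^\top g_j-\Lambda|\le1,\ \ |w^\top g_j'|\le1/d\}. \tag{4}$$

## 4 LIMITS FOR MIXTURES, CANDIDATES AND UPDATING

### 4.1 Size determines the error of the best hull

**Theorem 1 (Size barrier).** *Under (1) and (2),*

$$\lim_{d\to\infty}B_d^{\rm mix}(M)=\mathbb E_Z\,\Psi_{\kappa,R}(Q_Z).$$

*The lower bound remains valid if $w$ is averaged uniformly over the sphere and the weights may depend on $z$.*

Appendix A.2 proves the upper bound with the dictionary (3). Appendices A.3 and A.4 prove the lower bound. The starting point is that a random direction and a draw from the fitted mixture are independent given the candidate's index. We show that their inner product must then retain a Gaussian component.

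For Gaussian changes the limit is explicit. Write $\psi(x)=x-1-\log x$.

**Corollary 1 (Gaussian changes).** *Let $Q_z=N(\mu_z,s^2)$ with $0<s\le1$ and $\mathbb E\mu_Z^2<\infty$. Under (2),*

$$\lim_{d\to\infty}B_d^{\rm mix}(M)=\tfrac12\,\mathbb E\big(|\mu_Z|-\kappa\big)_+^2+\tfrac12\,\psi\big(\min\{1,s^2e^{2R}\}\big). \tag{5}$$

The two terms fall on different scales. At $\kappa=0$ their sum is $A_0$. This covers every dictionary of polynomial size, however its directions are chosen. The mean term disappears once $\log M\gg\sqrt d$. The contraction term does not move until $\log M$ is of order $d$, and it vanishes at $R=\log(1/s)$.

### 4.2 A single candidate needs exponential size to gain anything

For $0\le r\le1$, let $T_rQ$ be the law of $rX+\sqrt{1-r^2}\,G$, with $X\sim Q$ and $G\sim\gamma_1$ independent. Put $\Phi(r)=\mathbb E_Z\,\mathrm{KL}(T_rQ_Z\|\gamma_1)$.

**Theorem 2 (Best candidate).** *Under (1) and (2),*

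$$\lim_{d\to\infty}B_d^{\rm one}(M)=A_0-\Phi\big(\sqrt{1-e^{-2R}}\big).$$

The Gaussian logarithmic Sobolev inequality gives $\Phi(r)\le r^2A_0$ (Gross, 1975). The limit is therefore at least $e^{-2R}A_0$, with equality for pure mean shifts. Table 1 compares the two theorems.

| Dictionary size | Best mixture | Best candidate |
|---|---|---|
| $\log M\ll\sqrt d$ | 0.351 | 0.351 |
| $\sqrt d\ll\log M\ll d$ | 0.191 | 0.351 |
| $M=\lceil(5/3)^d\rceil$ | 0 | 0.190 |

Table 1: Limiting minimax errors, in nats, for the parameters $(a,b,s)=(2,0.8,0.6)$ of Anonymous (2026, Appendix A.6). The reference has risk 0.351. Entries evaluate the formulas above and are limits as $d\to\infty$.

### 4.3 Likelihood updating misses the useful mixtures

Give the candidates a prior $\pi$, and let $\mathcal D$ consist of $K$ independent draws from $P_w$. Let $H_t$ be the posterior mixture after $t$ draws. Anonymous (2026) deploy the prefix average $\bar H_K=(K+1)^{-1}\sum_{t=0}^KH_t$. They also test the last posterior $H_K$ and the endpoint mixture $(H_0+KH_K)/(K+1)$.

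**Theorem 3 (No gain at subexponential size).** *Assume $\mathbb E_Z\,\chi^2(Q_Z\|\gamma_1)<\infty$. Take any dictionaries of size $e^{o(d)}$ that contain $\gamma_d$, and priors that give $\gamma_d$ mass at least a fixed $\pi_0>0$. Let $\widehat H$ be any of the three predictors above. For every sequence of budgets $K=K_d$, with $w$ uniform,*

$$\liminf_{d\to\infty}\ \mathbb E_w\mathbb E_{\mathcal D}\,A_w(\widehat H)\ge A_0.$$

For example, take $Q_Z=N(0.4F,1)$ and $\sqrt d\ll\log M\ll d$. The hull of Section 3 has vanishing error in every direction. All three predictors retain the full reference error of 0.08 nats on average.

The labels do contain enough information. The progressive-mixture bound states that $\mathbb E A_w(\bar H_K)\le A_w(h_j)+\log(1/\pi_j)/(K+1)$ for each $j$ (Yang, 2000; Juditsky et al., 2008). Our upper bound uses at most $(3d)^d$ weight vectors. Apply prefix averaging to those mixtures, with a uniform prior. The output stays in the same hull and attains the limit of Theorem 1 whenever $K\gg d\log d$.

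### 4.4 Many directions in a fixed dimension

Theorems 1–3 give no numerical bound at $d=7$, the dimension used by Anonymous (2026). Directional dictionaries admit a separate bound that does apply there. Let $G_v$ be the group of orthogonal maps fixing $v$.

**Proposition 1 (Two contracted coordinates).** *Let $d\ge5$ and $P=N(0,\operatorname{diag}(s^2,s^2,1,\dots,1))$ with $s>0$. Let $h$ be a mixture of densities, each invariant under $G_v$ for one of $L$ unit vectors $v$. Then*

$$\mathrm{KL}(P\|h)\ge\tfrac12\,\psi\Big(\min\Big\{1,\ \frac{2(d-1)}{d-4}\,s^2\,(eL)^{2/(d-3)}\Big\}\Big).$$

The directions and the component densities may be chosen with knowledge of $P$. At $d=7$, $L=28$ and $s=0.1$, the bound exceeds 0.2 nats. The common-symmetry bound is zero whenever those directions span $\mathbb R^7$.

## 5 RELATED WORK

**Dictionaries and aggregation.** Anonymous (2026) supply the adaptation model, the off-axis target and the question of directional coverage. They also give two-candidate examples in which prefix averaging misses the hull optimum. The underlying posterior concentration is classical (Berk, 1966). Compton et al. (2026) obtain optimal rates for estimating a member of a given hull. Ma et al. (2024) approximate Gaussian mixtures by finite mixtures whose components depend on the target. Here the components are arbitrary but must serve every direction.

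**Common information.** Writing a joint law as a short mixture of products is the problem of Wyner (1975); Yu & Tan (2022) survey its relation to nonnegative rank. Our Lemma 2 is a standard form of soft covering (Wyner, 1975; Cuff, 2013). Sula & Gastpar (2019) compute a relaxed common information for Gaussian pairs. Formally inserting correlation $m/\sqrt d$ in their formula suggests the term $(m-\kappa)_+^2/2$ in (5). Their quantity constrains a conditional mutual information, whereas ours is a forward KL error at fixed cardinality, for general $Q$. Choosing a well-aligned vector among $e^{O(\sqrt d)}$ random ones is an idea from Raz (1999).

**Projections and inner products.** The closest precursor of our lower bound is Theorem 3.1 of Chakrabarti & Regev (2012). It shows that most projections of a set of Gaussian measure $e^{-\varepsilon^2d}$ are near mixtures of shifted Gaussians. Its error vanishes only as $\varepsilon\to0$, and it does not identify the variance or the range of centers needed here. Jiang et al. (2019) and Liu (2026) study normal approximation for inner products of log-concave vectors. Our appendix borrows energy increments and counting from graph regularity (Frieze & Kannan, 1999). Splitting a measure into few concentrated pieces is an idea used by Austin (2018) and Eldan (2020).

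**Hidden directions.** The near-orthogonality of the laws $Q^w$ underlies the statistical-query bounds of Diakonikolas et al. (2017). We use their Hermite calculation in Theorems 2 and 3.

## 6 CONCLUSION

For a Gaussian reference that changes along an unknown direction, dictionary size sets an exact limit on reweighting in high dimension. Mean shifts become representable at log-size $\sqrt d$, and contractions at log-size $d$. Likelihood updating over the candidates cannot use the first transition. A small dictionary therefore helps only through prior knowledge of the direction. We have not determined convergence rates, or the exact risk of prefix averaging when $R>0$.

## A PROOFS

The subsections can be checked in three groups.

- **Checking the construction.** Appendix A.1 gives two approximation lemmas. Appendix A.2 proves the upper bound in Theorem 1.
- **Checking the barrier.** Appendix A.3 studies inner products of independent vectors. Appendix A.4 reduces an arbitrary dictionary to that case.
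- **Checking the other statements.** Appendices A.5–A.8 prove Corollary 1, Theorems 2 and 3, and Proposition 1.

Write $q_z=dQ_z/d\gamma_1$. The likelihood ratio $q_z(w^\top u)$ has the same law under $\gamma_d$ for every $d$ and $w$. Events of vanishing Gaussian probability therefore have vanishing target probability. We use this fact without further comment.

### A.1 Two approximation lemmas

**Lemma 1 (From total variation to KL).** *Let $\mathrm{KL}(Q\|\gamma_1)<\infty$, $H\ll\gamma_1$ and $0<\eta\le1/2$. Let $h_n$ be densities and $w_n$ unit vectors in $\mathbb R^{d_n}$, with $\mathrm{TV}(h_n,H^{w_n})\to0$. Then*

$$\limsup_n\mathrm{KL}\big(Q^{w_n}\|(1-\eta)h_n+\eta\gamma_{d_n}\big)\le\mathrm{KL}(Q\|H)+2\eta.$$

*Proof.* Assume the right side is finite, and let $g=dH/d\gamma_1$. Then $\log g\in L^1(Q)$ and $\mathrm{KL}(Q\|H)=\mathrm{KL}(Q\|\gamma_1)-\mathbb E_Q\log g$. Put $r_n=(1-\eta)h_n/\gamma_{d_n}+\eta$, so that $r_n\ge\eta$ everywhere.

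By Markov's inequality, $h_n/\gamma_{d_n}\ge g(w_n^\top u)-\eta$ with probability tending to one. On that event $r_n\ge(1-\eta)g(w_n^\top u)$. Hence $\liminf\mathbb E_{Q^{w_n}}\log r_n\ge\mathbb E_Q\log g+\log(1-\eta)$. □

**Lemma 2 (Soft covering).** *Let $c_1,\dots,c_n$ be independent $N(0,\tau I_k)$ vectors, with $0\le\tau<1$. Put $I_\tau=-\frac k2\log(1-\tau)$ and assume $\Delta=\log n-I_\tau>0$. Let $V$ be the total variation distance from $n^{-1}\sum_iN(c_i,(1-\tau)I_k)$ to $\gamma_k$. Then*

$$\mathbb EV\le4k\tau/\Delta^2+e^{-\Delta/4},\qquad \Pr(V>\mathbb EV+t)\le e^{-2nt^2}.$$

*Proof.* Let $p(u\mid c)$ be the component density and $\iota=\log[p(u\mid c)/\gamma_k(u)]$. Under the joint law $u=c+\sqrt{1-\tau}\,G$, we have $\iota=I_\tau+(|u|^2-|G|^2)/2$. Its mean is $I_\tau$ and its variance is $k\tau$.

Split each component according to whether $\iota>I_\tau+\Delta/2$. By Chebyshev's inequality, the upper part of the mixture has expected mass at most $4k\tau/\Delta^2$. Its expected $L^1$ deviation from its mean is at most twice that. The lower part has pointwise variance at most $e^{-\Delta/2}\gamma_k(u)^2$, so its expected $L^1$ deviation is at most $e^{-\Delta/4}$. The two means sum to $\gamma_k$.

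Changing one center changes $V$ by at most $1/n$. The bounded-differences inequality gives the tail bound. □

### A.2 The upper bound in Theorem 1

If $\kappa=0$, use $\gamma_d$ alone. Assume $\kappa>0$.

**One center.** Fix a rational $m$ with $|m|<\kappa$ and a unit vector $w$. Each index lies in $J_w$ independently, with probability at least a constant times $e^{-\Lambda^2/2}/d$. A Chernoff bound gives $|J_w|\ge n_0$ except with probability $e^{-n_0/4}$, where

$$\log n_0=\ell-\Lambda^2/2-O(\log d).$$

In particular, $\log n_0$ is at least a positive multiple of $\sqrt d$.

Condition on the $w$-coordinates of all $g_j,g_j'$. The projections of the selected centers on $w^\perp$ are independent $N(0,\tau_mI_{d-1})$ vectors. The margin in Lemma 2 satisfies

$$\Delta\ge\frac\ell2\Big(1-\frac{m^2}{\kappa^2}-o(1)\Big)\quad\text{if }R=0,\qquad\quad \Delta\ge d^{3/4}-O(\sqrt d)\quad\text{if }R>0.$$

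In the first case $d\tau_m=O(\ell)$. In both cases, therefore, $\Delta\to\infty$ and $d\tau_m/\Delta^2\to0$. Take $t=1/d$ in Lemma 2. Except with probability $e^{-2n_0/d^2}$, the selected average is within $o(1)$ of $\gamma_{d-1}$ on $w^\perp$.

Each $h_{j,m}$ is a product across $\mathbb Rw\oplus w^\perp$. For $j\in J_w$, its factor along $w$ has mean within $1/d+|m|/\Lambda$ of $m$, and variance $1-\tau_m\to\sigma^2$. The selected average is thus within $o(1)$ of $N(m,\sigma^2)^w$.

**All directions.** Take a $1/d$-net of the sphere with at most $(3d)^d$ points, and let $w'$ be a net point nearest to $w$. The distance between $N(m,\sigma^2)^w$ and $N(m,\sigma^2)^{w'}$ is a two-dimensional quantity that tends to zero. The failure probabilities above remain summable in $d$ after multiplication by $(3d)^d$. By Borel–Cantelli, one realization of the vectors satisfies

$$\sup_w\ \mathrm{TV}\Big(\frac1{|J_{w'}|}\sum_{j\in J_{w'}}h_{j,m},\ N(m,\sigma^2)^w\Big)\to0 \tag{6}$$

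for every rational $m$ with $|m|<\kappa$.

**All task values.** Let $\mathcal N$ be the countable set of finitely supported laws with rational atoms in $(-\kappa,\kappa)$ and rational weights. Their convolutions with $N(0,\sigma^2)$ are dense in $\mathcal G_{\kappa,R}$ in total variation. Fix $\eta\in(0,1/2]$. By Lemma 1 with $d_n=1$, almost every $z$ has some $\nu_z\in\mathcal N$ with

$$\mathrm{KL}\big(Q_z\,\|\,(1-\eta)\,\nu_z*N(0,\sigma^2)+\eta\gamma_1\big)\le\Psi_{\kappa,R}(Q_z)+3\eta.$$

Letting $\eta$ range over the rationals shows that $\Psi_{\kappa,R}(Q_z)$ is a countable infimum, hence measurable. For our fixed $\eta$, take the first suitable $\nu_z$ in an enumeration and use it in (3).

Let $h_w$ put weight $(1-\eta)^2$ on the average of $\{h_j:j\in J_{w'}\}$ and the rest on $\gamma_d$. For any sequence $w=w_d$, (6) and Lemma 1 give

$$\limsup_d\mathrm{KL}\big(Q_z^w\|h_w(\cdot\mid z)\big)\le\Psi_{\kappa,R}(Q_z)+5\eta.$$

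These divergences are at most $\mathrm{KL}(Q_z\|\gamma_1)+\log(1/\eta)$, which is integrable. Choose $w_d$ nearly worst, apply the reverse Fatou lemma, and let $\eta\to0$. □

### A.3 Inner products of independent vectors

For independent $X\sim\alpha$ and $Y\sim\beta$ in $\mathbb R^d$, write $W=X^\top Y/\sqrt d$. Inequalities between measures hold setwise.

Call $\alpha$ *$(\lambda,c)$-tame* if $\alpha\le e^{c\sqrt d}\alpha^*$ for a probability law $\alpha^*$ satisfying

$$\int e^{v^\top x}\,\alpha^*(dx)\le e^{\lambda|v|^2/2}\quad\text{for all }v. \tag{7}$$

Call $\alpha$ *regular* if it has bounded support and every $f$ with $|f|\le1$ and $\int f\,d\alpha=0$ satisfies

$$\iint f(x)f(x')\,e^{x^\top x'/\sqrt d}\,\alpha(dx)\,\alpha(dx')\le d^{-1/5}. \tag{8}$$

The constants $\lambda$ and $c$ stay fixed as $d$ grows.

**Lemma 3 (Moments).** *For $t\ne0$ and $0<\theta<1$, uniformly over $(\lambda,c)$-tame $\alpha$ and $\beta$,*

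$$\log\mathbb Ee^{tW}\le\frac{2c\lambda|t|}\theta+\frac{\lambda^2t^2}{2(1-\theta^2)}+o(1). \tag{9}$$

*Consequently $\limsup_d\mathbb E|W|^p\le(Cp)^{p/2}$ for every integer $p\ge1$, with $C=C(\lambda,c)$.*

*Proof.* Let $n=\lfloor\theta\sqrt d/(\lambda|t|)\rfloor$, and take independent copies $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$. For a nonnegative kernel $k$, two applications of Jensen's inequality give

$$\mathbb E\prod_{i,j}k(X_i,Y_j)\ge\Big(\mathbb E\prod_ik(X_i,Y)\Big)^n\ge\big(\mathbb Ek(X,Y)\big)^{n^2}.$$

Take $k=e^{tW}$ and replace the $2n$ laws by their dominating laws. By (7), each of the sums $\sum X_i$ and $\sum Y_j$ may in turn be replaced by an $N(0,n\lambda I)$ vector. Thus

$$(\mathbb Ee^{tW})^{n^2}\le e^{2nc\sqrt d}\,(1-t^2n^2\lambda^2/d)^{-d/2}.$$

Taking logarithms and using $-\log(1-x)\le x/(1-x)$ proves (9). For the moments, use $|W|^p\le(p/t)^p(e^{tW}+e^{-tW})$ with $t=\sqrt p$. □

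**Lemma 4 (Regular pairs).** *Let $\alpha_d,\beta_d$ be regular and $(\lambda,c)$-tame. Let $\xi$ be an independent Gaussian with the mean and variance of $W$. For any real measurable $f_d,g_d$ and any $\varphi\in C_c^\infty(\mathbb R)$,*

$$\mathbb E\varphi\big(W+f_d(X)+g_d(Y)\big)-\mathbb E\varphi\big(\xi+f_d(X)+g_d(Y)\big)\to0.$$

*Proof.* It suffices to argue along subsequences. By Lemma 3, we may assume that all moments of $W$ converge for each of the pairs $(\alpha,\alpha)$, $(\beta,\beta)$ and $(\alpha,\beta)$. Steps 1–3 apply to each pair.

*Step 1: one entry.* Put $\mathsf T_p(f)=d^{-p/4}\,\mathbb E[f(X)X^{\otimes p}]$. The left side of (8) equals $\sum_p\|\mathsf T_p(f)\|^2/p!$. Hence $\mathsf T_p(f)=(\mathbb Ef)\mathsf T_p(1)+o(1)$ in Euclidean norm, uniformly over $|f|\le1$. Lemma 3 bounds $\|\mathsf T_p(1)\|$. Taking inner products with the corresponding tensors for $Y$ gives

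$$\mathbb E[f(X)g(Y)W^p]=\mathbb Ef(X)\,\mathbb Eg(Y)\,\mathbb EW^p+o(1), \tag{10}$$

uniformly over $|f|,|g|\le1$. By linearity this includes complex $f$ and $g$.

*Step 2: an array.* For independent copies, let $W_{ij}=X_i^\top Y_j/\sqrt d$. For any fixed finite array of nonnegative integers $a_{ij}$,

$$\mathbb E\prod_{i,j}W_{ij}^{a_{ij}}=\prod_{i,j}\mathbb EW^{a_{ij}}+o(1). \tag{11}$$

To see this, single out one entry, say $(1,1)$, and clip all other entries at $\pm\Gamma$. Hölder's inequality and Lemma 3 bound the error by $O(1/\Gamma)$. Given all vectors except $X_1$ and $Y_1$, the clipped product is a bounded function of $X_1$ times a bounded function of $Y_1$. So (10) factors out $\mathbb EW^{a_{11}}$. Let $d\to\infty$, then $\Gamma\to\infty$, and induct on the number of entries.

*Step 3: cumulants.* For a partition $\mathfrak p$ of $\{1,\dots,p\}$, let $\mathfrak p(i)$ be the block containing $i$, and put $\mu(\mathfrak p)=(-1)^{|\mathfrak p|-1}(|\mathfrak p|-1)!$. With one independent copy of $X$ for each block, define

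$$\mathsf K_p(\alpha)=d^{-p/4}\sum_{\mathfrak p}\mu(\mathfrak p)\,\mathbb E\big[X_{\mathfrak p(1)}\otimes\dots\otimes X_{\mathfrak p(p)}\big].$$

Let $m_j$ and $c_j$ be the limiting moments and cumulants of $W$. A partition subscript denotes the product over its block sizes. Write $\mathfrak r\le\mathfrak p$ when $\mathfrak r$ refines $\mathfrak p$. By (11) and the moment–cumulant formula $m_{\mathfrak p}=\sum_{\mathfrak r\le\mathfrak p}c_{\mathfrak r}$,

$$\langle\mathsf K_p(\alpha),\mathsf K_p(\beta)\rangle\to\sum_{\mathfrak p,\mathfrak q}\mu(\mathfrak p)\mu(\mathfrak q)\,m_{\mathfrak p\wedge\mathfrak q}=\sum_{\mathfrak r}c_{\mathfrak r}\Big(\sum_{\mathfrak p\ge\mathfrak r}\mu(\mathfrak p)\Big)^2=c_p. \tag{12}$$

The last step is Möbius inversion. The inner sum is one if $\mathfrak r$ has a single block and zero otherwise.

*Step 4: positivity.* For the pair $(\alpha,\alpha)$, (12) shows that every cumulant is nonnegative. Keeping only partitions into $n$ blocks of size $p$ gives

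$$(Cpn)^{pn/2}\ge m_{pn}\ge\frac{(pn)!}{n!\,(p!)^n}\,c_p^n\ge(n!)^{p-1}c_p^n.$$

For $p\ge3$ we have $p-1>p/2$, so letting $n\to\infty$ forces $c_p=0$. Thus $\|\mathsf K_p(\alpha)\|\to0$, and likewise for $\beta$. By (12) and Cauchy–Schwarz, the limiting cumulants of the pair $(\alpha,\beta)$ vanish for $p\ge3$. Hence $W$ and $\xi$ converge to the same, possibly degenerate, Gaussian law.

*Step 5: independence.* Expand $e^{itW}$ to order $p-1$. The expected remainder has limit superior at most $|t|^p(Cp)^{p/2}/p!$, which tends to zero with $p$. So (10) holds with $e^{itW}$ in place of $W^p$. Apply it to $e^{itf_d}$ and $e^{itg_d}$. The two variables in the lemma then have characteristic functions whose difference tends to zero pointwise. Fourier inversion and dominated convergence finish the proof. □

A *decomposition* of $\alpha$ is a finite sum $\sum_ip_i\alpha_i\le\alpha$, with probability laws $\alpha_i$, weights $p_i>0$ and $\sum_ip_i\ge1-1/d$.

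**Lemma 5 (Regular pieces).** *Let $\alpha$ be supported in $\{|x|^2\le2d\}$. The following hold once $d$ exceeds a threshold depending only on the stated constants.*

*(a) If $\alpha$ is $(\lambda,c)$-tame, it has a decomposition into regular $(\lambda,c+2)$-tame laws $\alpha_i\le d\,e^{d^{1/4}}\alpha$.*

*(b) For any $\epsilon>0$, it has a decomposition into laws $\alpha_i\le e^{2\epsilon d}\alpha$, each a translate of a regular $(4/\epsilon,1)$-tame law.*

*Proof.* We first find one piece. Define the energy of a law $\alpha$ as $\mathbb Ee^W$ for the pair $(\alpha,\alpha)$. If $f$ violates (8), one of the probability laws $(1\pm f)\alpha$ has energy larger by at least $d^{-1/5}$. Start from a tame law and repeat. For $d^{1/4}$ steps the laws remain tame, with $c$ increased by one, so Lemma 3 bounds their energies by a constant. Since $d^{1/4-1/5}\to\infty$, the process stops earlier. It ends at a regular law bounded by $e^{d^{1/4}}$ times the starting law.

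For (b), we first obtain a tame law. Let $\lambda=4/\epsilon$, and let $v_*$ maximize

$$\log\int e^{v^\top x}\alpha(dx)-\lambda|v|^2/2.$$

The tilted law $\alpha'\propto e^{v_*^\top x}\alpha$ has mean $\lambda v_*$. Thus $|v_*|\le\sqrt{2d}/\lambda$ and $\alpha'\le e^{4d/\lambda}\alpha=e^{\epsilon d}\alpha$. Comparing the objective at $v_*+v$ and at $v_*$ shows that the centered version of $\alpha'$ satisfies (7). Apply the first paragraph to that version.

Now extract pieces repeatedly. While the remainder has mass at least $1/d$, its normalization $\bar\alpha$ is at most $d\alpha$. In case (a) it is therefore $(\lambda,c+1)$-tame. Find a piece $\alpha_i\le e^D\bar\alpha$ as above, where $D=d^{1/4}$ in (a) and $D=\epsilon d+d^{1/4}$ in (b). Subtract $\alpha_i$ with weight $e^{-D}$ times the remaining mass. That mass falls below $1/d$ after finitely many steps. □

Let $\mathcal S=\{x:\big||x|^2-d\big|\le d^{3/4}\}$, so that $\gamma_d(\mathcal S)\to1$.

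**Lemma 6 (One product component).** *Assume (2). Let $\alpha_d\le e^D\gamma_d$ and $\beta_d\le e^{D'}\gamma_d$ be probability laws on $\mathcal S$, with $D+D'\le\log M+5\log d$. For every real $\varphi\in C_c^\infty(\mathbb R)$,*

$$\limsup_d\mathbb E\varphi(W)\le\sup_{|m|\le\kappa}\mathbb E\varphi(m+\sigma G),\qquad G\sim\gamma_1.$$

*Proof.* We first record two bounds that hold for any exponents $D,D'$. Jensen's inequality gives $v^\top\mathbb EX\le D+|v|^2/2$ for all $v$, so $|\mathbb EX|^2\le2D$. Therefore

$$|\mathbb EW|\le2\sqrt{DD'/d}\le(D+D')/\sqrt d. \tag{13}$$

The Lebesgue density of $X$ is at most $(2\pi e)^{-d/2}e^{D+d^{3/4}/2}$. Gaussians maximize entropy at given covariance, so the covariance $C_X$ satisfies $\log\det C_X\ge-2D-d^{3/4}$. The arithmetic–geometric mean inequality then gives

$$\operatorname{Var}W\ge\frac{\operatorname{tr}(C_XC_Y)}d\ge(\det C_X\det C_Y)^{1/d}\ge e^{-2(D+D')/d-2d^{-1/4}}. \tag{14}$$

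In each case below we decompose both laws. Up to an error $O(1/d)$, it suffices to treat the pair of pieces with the largest $\mathbb E\varphi(W)$.

*Case $\kappa=\infty$.* Use Lemma 5(b). Write $X=x_0+X'$ and $Y=y_0+Y'$, with $X'$ and $Y'$ regular and tame. Then $W=W'+f_d(X')+g_d(Y')$, where $W'=X'^\top Y'/\sqrt d$ and $f_d,g_d$ are affine. The pieces have exponents $D+2\epsilon d$ and $D'+2\epsilon d$. Translation preserves covariances, so (14) gives $\operatorname{Var}W'\ge e^{-2R-8\epsilon}-o(1)$. By Lemma 4,

$$\limsup_d\mathbb E\varphi(W)\le\sup_{m\in\mathbb R}\mathbb E\varphi(m+e^{-R-5\epsilon}G).$$

Let $\epsilon\to0$, using that $\varphi$ is Lipschitz.

*Case $\kappa<\infty$.* Both laws are $(1,\kappa+1)$-tame for large $d$. Use Lemma 5(a), which adds $o(\sqrt d)$ to the exponents. By Lemmas 3 and 4, every subsequence has a further one along which $W$ converges to some $N(m,v)$, together with its first two moments. Equations (13) and (14) give $|m|\le\kappa$ and $v\ge1$. Fatou's lemma and (9) give

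$$mt+\frac{vt^2}2\le\frac{2(\kappa+3)|t|}\theta+\frac{t^2}{2(1-\theta^2)}.$$

Letting $t\to\infty$ and then $\theta\to0$ shows $v\le1$. Since $\sigma=1$ here, the claim follows. □

### A.4 The lower bound in Theorem 1

Fix any sequence of dictionaries. Infima over weights may be taken over rational weights, since every $\omega$ has a rational probability vector $\omega'\ge(1-\eta)\omega$. They are therefore measurable, and near-minimizers can be selected measurably. By Fatou's lemma, it suffices to fix $z$ with $\mathrm{KL}(Q_z\|\gamma_1)<\infty$, drop it from the notation, and prove

$$\liminf_d\ \mathbb E_w\inf_\omega\mathrm{KL}\Big(Q^w\,\Big\|\sum_j\omega_jh_j\Big)\ge\Psi_{\kappa,R}(Q). \tag{15}$$

**Three joint laws.** Write $w=y/|y|$ with $y\sim\gamma_d$, and choose weights $\omega(y)$ within $1/d$ of the infimum. Put $r_j=h_j/\gamma_d$ and $\mathbb P_0=\gamma_d\otimes\gamma_d$. Define laws of $(y,u)$ by

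$$\frac{d\mathbb P}{d\mathbb P_0}=q(w^\top u),\qquad \frac{d\mathbb H}{d\mathbb P_0}=\sum_j\omega_j(y)\,r_j(u).$$

The expectation in (15) is at least $\mathrm{KL}(\mathbb P\|\mathbb H)-1/d$. Pass to a subsequence attaining the limit inferior of this divergence. Let

$$\mathcal E=\{(y,u)\in\mathcal S\times\mathcal S:\ d\mathbb H/d\mathbb P_0\le d\}.$$

Markov's inequality gives $\mathbb P_0(\mathcal E)\to1$, so $\mathbb P(\mathcal E)\to1$.

**Reduction to products.** For each $j$ and each integer $0\le n\le\log(Md)$, restrict the measure $\omega_j(y)r_j(u)\,\mathbb P_0$ to the rectangle

$$\{y\in\mathcal S:e^{-n-1}<\omega_j(y)\le e^{-n}\}\times\{u\in\mathcal S:r_j(u)\le de^{n+1}\}.$$

These components are product measures. Their sum is at most $\mathbb H$, and each has density at most $ed$ relative to $\mathbb P_0$.

On $\mathcal E$ we have $\omega_jr_j\le d$. The components therefore cover every term on $\mathcal E$ except those with $\omega_j(y)\le1/(Md)$, whose total mass is at most $1/d$.

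For large $d$ there are at most $Md^2$ components. Discard those of mass below $1/(Md^3)$, losing at most another $1/d$. Each retained component, once normalized, has density at most $Md^5$. The essential supremum of a product density is the product of the two essential suprema. Lemma 6 therefore applies to every retained component.

**The limiting projection.** Let $\zeta_d$ be the image of the retained components under $(y,u)\mapsto y^\top u/\sqrt d$. Along a subsequence, it converges vaguely to a subprobability measure $\zeta$. For each $\varphi\in C_c^\infty(\mathbb R)$, apply Lemma 6 to the component with the largest expectation. This gives

$$\int\varphi\,d\zeta\le\max\Big\{0,\ \sup_{|m|\le\kappa}\mathbb E\varphi(m+\sigma G)\Big\}. \tag{16}$$

Consider the measures $\nu*N(0,\sigma^2)$, with $\nu$ a subprobability measure on $\{|m|\le\kappa\}$. They form a convex, weak-star compact subset of $C_0(\mathbb R)^*$, whose support function is the right side of (16). Since $C_c^\infty$ is dense in $C_0$, the separation theorem places $\zeta$ in this set. Adding the missing mass to $\nu$ at zero gives some $H\in\mathcal G_{\kappa,R}$ with $\zeta\le H$.

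**Data processing.** Let $S=y^\top u/\sqrt d$ on $\mathcal E$ and $S=\infty$ elsewhere. It takes values in the one-point compactification of $\mathbb R$. Under $\mathbb P$, its law converges to $Q$. Under $\mathbb H$, a further subsequence converges to a law $\zeta'$. The discarded mass vanishes, so the restriction of $\zeta'$ to $\mathbb R$ is at most $\zeta$. Data processing and joint lower semicontinuity of KL give

$$\lim_d\mathrm{KL}(\mathbb P\|\mathbb H)\ge\mathrm{KL}(Q\|\zeta')\ge\mathrm{KL}(Q\|H)\ge\Psi_{\kappa,R}(Q).$$

This proves (15). □

### A.5 The Gaussian formula

Let $Q=N(\mu,s^2)$ with $s\le1$. If $s>\sigma$, then $R>0$, $\kappa=\infty$ and $Q\in\mathcal G_{\kappa,R}$.

Otherwise, let $m_*$ be the point of $\{|m|\le\kappa\}$ nearest to $\mu$, and let $H_*=N(m_*,\sigma^2)$. For $|m|\le\kappa$,

$$\mathbb E_Q\frac{dN(m,\sigma^2)}{dH_*}=\exp\Big\{\frac{(m-m_*)(\mu-m_*)}{\sigma^2}-\frac{(\sigma^2-s^2)(m-m_*)^2}{2\sigma^4}\Big\}\le1.$$

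Thus $\mathbb E_Q[dH/dH_*]\le1$ for every $H\in\mathcal G_{\kappa,R}$. By Jensen's inequality, $H_*$ is optimal. Its error is $(\mu-m_*)^2/(2\sigma^2)+\psi(s^2/\sigma^2)/2$. The first term can be nonzero only when $\kappa<\infty$, and then $\sigma=1$. This proves (5). □

### A.6 The best single candidate

Let $P_0=P_Z\otimes\gamma_d$. Expand $f\in L^2(P_Z\otimes\gamma_1)$ in orthonormal Hermite polynomials, with coefficients $f_n\in L^2(P_Z)$. For unit vectors $w,v$,

$$\mathbb E_{P_0}\big[f(Z,w^\top U)\,f'(Z,v^\top U)\big]=\sum_n\langle f_n,f_n'\rangle\,(w^\top v)^n. \tag{17}$$

On densities, $T_r$ multiplies $f_n$ by $r^n$ and is a contraction in $L^1$.

**Continuity of entropy.** Put $\phi(x)=x\log x$. Suppose $f$ is an average of variables distributed as $q$, or a conditional expectation of one. Jensen's inequality gives $\mathbb E(\phi(f)-\Gamma)_+\le\mathbb E(\phi(q)-\Gamma)_+$, which tends to zero as $\Gamma\to\infty$. Also, $\min\{\phi,\Gamma\}$ is bounded and uniformly continuous. On such densities, $f\mapsto\mathbb E\phi(f)$ is therefore uniformly continuous in $L^1$, independently of $d$. In particular $\Phi$ is continuous. It is nondecreasing by data processing.

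**Upper bound.** If $R=0$, use $\gamma_d$. Otherwise fix $r>0$ with $1-r^2>e^{-2R}$. A uniform unit vector $v$ satisfies $|w^\top v-r|\le1/d$ with probability $(1-r^2)^{d/2+o(d)}$. Draw $M$ such vectors and take a union bound over a $1/d$-net. For large $d$, some realization gives every $w$ an index $j$ with $|w^\top v_j-r|\le2/d$.

Use the candidates $h_j=[(1-\eta)T_rq_z(v_j^\top u)+\eta]\gamma_d$. Under $P_w$, the projection $v_j^\top U$ has conditional law $T_{w^\top v_j}Q_Z$. Its joint density with $Z$ converges in $L^1$ to $T_rq$. Since $\log(h_j/\gamma_d)\ge\log\eta$, Fatou's lemma gives

$$\liminf_d\,[A_0-A_w(h_j)]\ge\Phi(r)+\log(1-\eta)$$

along every sequence of directions. Let $\eta\to0$ and $r\uparrow\sqrt{1-e^{-2R}}$.

**Lower bound.** Partition the sphere by the index of the best candidate. Cells of measure below $1/(Md)$ have total measure at most $1/d$, and the gain $A_0-A_w(h_j)$ never exceeds $A_0$. On another cell, let $\bar P$ be the average of $P_w$. The average gain there is

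$$\mathrm{KL}(\bar P\|P_0)-\mathrm{KL}(\bar P\|P_Zh_j)\le\mathrm{KL}(\bar P\|P_0).$$

Apply Lemma 5(b) to the law of $\sqrt d\,w$ on the cell. By convexity, up to $A_0/d$, it suffices to bound this divergence for the worst piece of any cell.

On that piece, write $\sqrt d\,w=\sqrt d\,r_dv+X'$, with $v$ a unit vector, $r_d\ge0$ and $X'$ tame. For $\lambda=4/\epsilon$ and every unit vector $e$,

$$\Pr(|e^\top X'|>\delta\sqrt d)\le2\exp\{\sqrt d-\delta^2d/(2\lambda)\}.$$

Along a subsequence, therefore, $r_d\to r\in[0,1]$. Moreover $w^\top v\to r$ and $w^\top w'\to r^2$ in probability, where $w'$ is an independent copy of $w$.

The piece has density at most $Md\,e^{2\epsilon d}$ relative to the uniform law. For $t\ge0$, the cap $\{w^\top v\ge t\}$ has uniform measure at most $(1-t^2)^{(d-1)/2}$. Hence $1-r^2\ge e^{-2R-4\epsilon}$.

For $f\in L^2$, (17) and dominated convergence give

$$\big\|\mathbb E_wf(z,w^\top u)-T_rf(z,v^\top u)\big\|_{L^2(P_0)}^2=\sum_n\|f_n\|^2\big[\mathbb E(w^\top w')^n-2r^n\,\mathbb E(w^\top v)^n+r^{2n}\big]\to0.$$

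Both maps are $L^1$ contractions, so the difference tends to zero in $L^1$ for $f=q$. By continuity of entropy, the divergence of the piece tends to $\Phi(r)\le\Phi(\sqrt{1-e^{-2R-4\epsilon}})$. Let $\epsilon\to0$. □

### A.7 Likelihood updating

Norms and inner products are in $L^2(P_0)$. Put $s_w=dP_w/dP_0-1$ and $\chi=\|s_w\|^2<\infty$. Assume $\chi>0$, since otherwise $A_0=0$. For a conditional density $h$, the function $g_h=\sqrt{h/\gamma_d}$ has norm one. Using $\log x\le2(\sqrt x-1)$ and $\mathbb E_{P_0}g_h\le1$ gives

$$A_0-A_w(h)\le2\langle s_w,g_h\rangle=2\langle s_w,g_h-1\rangle. \tag{18}$$

**One density helps few directions.** Fix $0<\epsilon<1/2$ and a function $g$ of norm one. Suppose the set $\{w:\langle s_w,g\rangle>\epsilon\}$ has measure $p>0$, and draw $w,w'$ independently and uniformly from it. By (17) and spherical concentration, for every $\delta>0$,

$$\epsilon^2\le\|\mathbb Es_w\|^2\le\chi\,\mathbb E|w^\top w'|\le\chi\big(\delta+2e^{-d\delta^2/2}/p\big).$$

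Take $\delta=\epsilon^2/(2\chi)$. For large $d$, uniformly in $g$, and with $c=c(\epsilon,\chi)>0$,

$$\Pr_w(\langle s_w,g\rangle>\epsilon)\le e^{-cd}. \tag{19}$$

By passing to subsequences, it suffices to treat the following two cases.

**Budgets with $K=o(d)$.** Compare the joint law of $(w,\mathcal D)$ with the law under which $\mathcal D\sim P_0^{\otimes K}$ is independent of $w$. Their divergence is $KA_0$. Under the second law, (19) bounds the probability of $\langle s_w,g_{\widehat H}\rangle>\epsilon$ by $e^{-cd}$. Binary data processing bounds its true probability by $(KA_0+\log2)/(cd)\to0$. By (18), the expected gain is at most $2\epsilon+o(1)$.

**Budgets with $\liminf K/d>0$.** By (19) and $M=e^{o(d)}$, all but a vanishing fraction of directions satisfy $\langle s_w,g_{h_j}\rangle\le\epsilon$ for every $j$. Fix such a direction.

Call $j$ *distant* if $\mathbb E_{P_0}g_{h_j}\le1-2\epsilon$. Then $\mathbb E_{P_w}g_{h_j}\le1-\epsilon$. Comparing with the reference, its posterior weight satisfies

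$$\omega_{t,j}\le\sqrt{\omega_{t,j}}\le\pi_0^{-1/2}\prod_{i\le t}g_{h_j}(Z_i,U_i).$$

The expected total weight of distant candidates at time $t$ is thus at most $M\pi_0^{-1/2}e^{-\epsilon t}$. This is uniformly $o(1)$ outside an initial interval of length $o(d)$. For each of the three predictors, the deployed weight $\Omega$ on distant candidates therefore has $\mathbb E\Omega\to0$.

Write $\widehat H=\sum_j\hat\omega_jh_j$. Concavity gives $g_{\widehat H}\ge\sum_j\hat\omega_jg_{h_j}$, so

$$\|g_{\widehat H}-1\|^2=2-2\,\mathbb E_{P_0}g_{\widehat H}\le4\epsilon+2\Omega.$$

By (18), the expected gain is at most $4\sqrt{\chi\epsilon}+o(1)$. Letting $\epsilon\to0$ in both cases proves Theorem 3. □

### A.8 The fixed-dimensional bound

Write $u=(x,y)\in\mathbb R^2\times\mathbb R^{d-2}$, and let $\Pi u=x$. Let $\delta(u)$ be the smallest squared sine of the angle between $u$ and one of the $L$ axes. For $a\ge0$, define

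$$f(u)=(1+a\delta(u))^{1/2}\,\big(1+a|x|^2/|u|^2\big)^{-(d-1)/2}.$$

**Every orbit average is at most one.** Let $v$ be one of the axes. On a $G_v$-orbit, $u/|u|=tv+\sqrt{1-t^2}\,\Theta$, where $\Theta$ is uniform on the unit sphere of $v^\perp$. Also $\delta(u)\le1-t^2$.

A two-dimensional orthogonal projection of $\Theta$ within $v^\perp$ has density proportional to $(1-|\cdot|^2)^{(d-5)/2}$ on the unit disk. The law of $\Pi\Theta$ is a linear image of this law, so it is symmetric and log-concave. For such a law, translating a symmetric convex set cannot increase its probability (Anderson, 1955). Removing the shift $t\Pi v$ therefore cannot decrease the average of the second factor of $f$.

For a positive-definite $B$ on $v^\perp$, Gaussian integration in polar coordinates gives $\mathbb E(\Theta^\top B\Theta)^{-(d-1)/2}=(\det B)^{-1/2}$. The space $v^\perp$ contains a unit vector of the first coordinate plane. Hence

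$$\mathbb E\big(1+a(1-t^2)|\Pi\Theta|^2\big)^{-(d-1)/2}\le\big(1+a(1-t^2)\big)^{-1/2}.$$

It follows that $\mathbb E_hf\le1$. The variational inequality for KL gives $\mathrm{KL}(P\|h)\ge\mathbb E_P\log f$.

**The target expectation.** Under $P$, put $\beta=\mathbb E(|x|^2/|y|^2)=2s^2/(d-4)$. Jensen's inequality gives

$$\mathbb E\frac{|x|^2}{|u|^2}\le\frac\beta{1+\beta},\qquad \mathbb E\log\frac{|u|^2}{|y|^2}\le\log(1+\beta).$$

The distance from $u$ to an axis is at least the distance from $y$ to the projected axis. The squared sine between $y$ and a fixed line is $\mathrm{Beta}((d-3)/2,1/2)$, so it is at most $t$ with probability at most $t^{(d-3)/2}$. A union bound and integration of the tail give

$$\mathbb E\log\delta(u)\ge-\log(1+\beta)-\frac{2\log(eL)}{d-3}.$$

Set $a=(1+\beta)(eL)^{2/(d-3)}b$ with $b\ge0$. Convexity of $t\mapsto\log(1+ae^t)$ and the bound $\log(1+t)\le t$ yield

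$$\mathbb E_P\log f\ge\tfrac12\big[\log(1+b)-\xi b\big],\qquad \xi=(d-1)\,\beta\,(eL)^{2/(d-3)}.$$

The maximum over $b\ge0$ is $\psi(\min\{1,\xi\})/2$. This proves Proposition 1. □
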